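\documentclass[12pt]{amsart}
\usepackage{natbib}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title[On Zeroing the Output of Palindromic Linear Systems]
{On Zeroing the Output of Globally Maximal Palindromic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The palindromic generating series $\sum_{n\geq 0}KM^{2n}x_0^nx_1x_0^n$, $K,M>0$, defines a linear time-varying Chen--Fliess system. Gray and Verriest proved that any globally convergent zero-input response vanishing at $t=0$ can be cancelled in this system by an input given in terms of a Neumann series of Bessel functions. This paper gives a short proof of their theorem. When the initial time is treated as a second variable, the system becomes the Picard series of a Klein--Gordon equation, and the input is read off from one antisymmetric power series solution. No integral evaluation, transform, or combinatorial identity is needed, and Bessel functions enter only through their definition. The proof also covers any analytic zero-input response vanishing at $t=0$, up to the radius of convergence of its Taylor series.
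\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Finding an input that holds the output of a system at zero is the first step in computing its zero dynamics \citep{Isidori_95}. For systems given by weighted sums of iterated integrals, that is, by \emph{Chen--Fliess series} \citep{Fliess_81}, the problem can be posed without a state space model, and conditions for a unique \emph{nulling input} are known \citep{Gray-etal_24}. An explicit solution was found by \citet{Gray-Verriest_25} for the \emph{globally maximal palindromic} linear systems, which have no finite dimensional control-affine realization. Their Theorem~4.3, the central result of that analysis, expresses the nulling input in terms of a Neumann series of Bessel functions.

Their proof starts from the impulse response, a modified Bessel function. Its integral against each term of the proposed input is expanded as a double series and evaluated termwise with the beta function. An appendix then sums the result using upper negation and the Vandermonde convolution, and the theorem follows by superposition. No other published proof is known to the author. (They mention a 2023 paper of theirs relating a special case of the system to functional differential equations, which was not available for comparison.) The same integral can also be obtained from tables of Laplace transforms, as explained in Section~\ref{subsec:comparison}, but the inversion is then done by the table.

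The proof given here uses a hyperbolic equation instead, and its tools are classical. Successive approximation and odd reflection are standard for such equations \citep{Courant-Hilbert_62}. For the Klein--Gordon equation, \citet{Burnol_05} uses Riemann's method to pass between Cauchy data and characteristic data. The power series solutions that appear below are, up to scaling, the bivariate Bessel functions used by \citet{Hedenmalm-Montes_24} and \citet{Hedenmalm_26}. Closest in spirit is the result of \citet{Salvi-etal_21} that the signature kernel, another sum built from iterated integrals, solves a Goursat problem in two time variables. What appears to be new is the application of these ideas to the initial and final times of a palindromic system.

The main goal of this paper is to prove the theorem of Gray and Verriest directly from the definition of a Chen--Fliess series. They observed that the palindromic series satisfies $c_F=Kx_1+M^2x_0c_Fx_0$. Once the initial time is allowed to vary, this equation is the integrated form of a Klein--Gordon equation. It then suffices to write down one antisymmetric solution and differentiate it on the diagonal. The argument produces the formula for the input, handles all its terms at once, and establishes convergence. It requires only that the zero-input response vanish at $t=0$ and have a convergent Taylor series, and it is valid up to the radius of convergence. A secondary goal is to record briefly how their statements on rank, realization, and zero dynamics in the globally maximal case follow. Their nulling problem for a locally maximal forced part is not treated.

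Notation is fixed in the next section. Section~\ref{sec:nulling} contains the theorem and its complete proof. Section~\ref{sec:realizations}, which is not needed for that proof, concerns state space realizations. Conclusions are drawn in the last section.

\section{Preliminaries}

\subsection{Chen--Fliess series}

Let $X^\ast$ be the set of words over $X=\{x_0,x_1\}$, and write a formal power series as $c=\sum_{\eta\in X^\ast}(c,\eta)\eta$ with real coefficients $(c,\eta)$. Given a continuous input $u$ on $[0,T]$, put $u_0=1$ and $u_1=u$. The iterated integral of $\eta=x_{i_1}\cdots x_{i_k}$ with initial time $s$ and final time $t\geq s$ is
\begin{equation}\label{eq:E}
E_\eta[u](t,s)=\int_{t\geq\tau_1\geq\cdots\geq\tau_k\geq s}
u_{i_1}(\tau_1)\cdots u_{i_k}(\tau_k)\,d\tau_1\cdots d\tau_k,
\end{equation}
and $E_\emptyset[u]=1$. In particular, $E_{x_0^k}[u](t,s)=(t-s)^k/k!$. The Chen--Fliess series of $c$ is
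\[
F_c[u](t)=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u](t,0).
\]
The series $c$ is \emph{globally convergent} if $|(c,\eta)|\leq AB^{|\eta|}(|\eta|!)^\theta$ for some $A,B>0$ and $0\leq\theta<1$, where $|\eta|$ is the length of $\eta$. It is \emph{locally convergent} if such a bound holds with $\theta=1$.

\subsection{Palindromic linear systems}

Fix $K,M>0$. The systems of interest have generating series $c=c_N+c_F$ with natural and forced parts
\begin{equation}\label{eq:c}
c_N=\sum_{k=1}^\infty (c,x_0^k)\,x_0^k,\qquad
c_F=\sum_{n=0}^\infty KM^{2n}\,x_0^nx_1x_0^n.
\end{equation}
Every word here is a palindrome, and $c_F$ is called \emph{globally maximal}. The $n$-th term of $F_{c_F}[u]$ is at most $KM^{2n}T^{2n+1}\max|u|/(2n+1)!$ in absolute value, so this series converges absolutely on $[0,T]$. The output is $F_c[u]=y_N+F_{c_F}[u]$, where
\[
y_N(t)=\sum_{k=1}^\infty (c,x_0^k)\frac{t^k}{k!}
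\]
is the zero-input response. Let $\rho$ be the radius of convergence of this power series. Then $\rho=\infty$ if $c_N$ is globally convergent, and $\rho>0$ if it is locally convergent.

The Bessel function of the first kind of integer order $k\geq 0$ is defined by
\begin{equation}\label{eq:J}
J_k(2z)=\sum_{n=0}^\infty\frac{(-1)^n z^{2n+k}}{(n+k)!\,n!}.
\end{equation}
For $k\geq 1$, the quotient $J_k(2Mt)/t$ is extended to $t=0$ by continuity.

\section{Nulling inputs for globally maximal palindromic systems}
\label{sec:nulling}

\subsection{A Neumann series for the input}

The case of a globally convergent $c_N$ in the next statement is Theorem~4.3 of \citet{Gray-Verriest_25}.

\begin{theorem}\label{th:main}
Let $c=c_N+c_F$ be as in \eqref{eq:c}, and let $0<T<\rho$. The series
\begin{equation}\label{eq:ustar}
u^\ast(t)=-\sum_{k=1}^\infty (c,x_0^k)\,\frac{k\,J_k(2Mt)}{KM^k\,t}
\end{equation}
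converges absolutely and uniformly on $[0,T]$, and $F_c[u^\ast]=0$ there. If $c_N$ is globally convergent, this holds for every finite $T$.
\end{theorem}

The proof rests on a lemma that turns solutions of a Klein--Gordon equation into input-output pairs. Derivatives with respect to the first and second arguments are denoted by $\partial_1$ and $\partial_2$.

\begin{lemma}\label{le:pair}
Suppose $V$ is $C^2$ on a neighborhood of $[0,T]^2$ and satisfies
\begin{equation}\label{eq:KG}
\partial_1\partial_2V=-M^2V,\qquad V(t,t)=0.
\end{equation}
Then the input $u(t)=\partial_1V(t,t)/K$ gives $F_{c_F}[u](t)=V(t,0)$ on $[0,T]$.
\end{lemma}

\begin{proof}
For $f$ continuous on the triangle $0\leq s\leq t\leq T$, define
\[
(Qf)(t,s)=\int_s^t\!\int_s^\tau f(\tau,\sigma)\,d\sigma\,d\tau.
\]
Applied to \eqref{eq:E}, $Q$ adds one integration variable at each end of the chain $\tau_1\geq\cdots\geq\tau_k$. Hence $QE_\eta[u]=E_{x_0\eta x_0}[u]$. Since $V(s,s)=0$, the fundamental theorem of calculus gives
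\[
V(t,s)=\int_s^t\partial_1V(\tau,s)\,d\tau
=\int_s^t\Big[\partial_1V(\tau,\tau)-\int_s^\tau\partial_2\partial_1V(\tau,\sigma)\,d\sigma\Big]d\tau,
\]
that is, $V=KE_{x_1}[u]+M^2QV$. Iterating this equation,
\[
V=\sum_{n=0}^{N-1}KM^{2n}E_{x_0^nx_1x_0^n}[u]+M^{2N}Q^NV.
\]
Because $Q^N1=E_{x_0^{2N}}[u]$, the last term is bounded by $\max|V|\,(MT)^{2N}/(2N)!$. Let $N\to\infty$ and set $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Define
\begin{equation}\label{eq:V}
V(t,s)=\sum_{k=1}^\infty\sum_{n=0}^\infty (c,x_0^k)(-M^2)^n\,
\frac{t^ns^{n+k}-t^{n+k}s^n}{(n+k)!\,n!}.
\end{equation}
For $|t|,|s|\leq R<\rho$, the absolute values of the monomials sum to at most $2e^{M^2R^2}\sum_k|(c,x_0^k)|R^k/k!<\infty$. So this power series and its termwise derivatives converge absolutely and uniformly near $[0,T]^2$.

The operator $\partial_1\partial_2$ lowers $n$ by one in the fraction in \eqref{eq:V} and annihilates it when $n=0$. The fraction also vanishes when $s=t$. Thus $V$ satisfies \eqref{eq:KG}. Moreover, $V(t,0)=-y_N(t)$, and by \eqref{eq:J}
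\[
\partial_1V(t,t)=-\sum_{k=1}^\infty (c,x_0^k)\,k\sum_{n=0}^\infty
\frac{(-M^2)^n\,t^{2n+k-1}}{(n+k)!\,n!}=Ku^\ast(t).
\]
Lemma~\ref{le:pair} now gives $F_{c_F}[u^\ast]=-y_N$, so $F_c[u^\ast]=0$.
\end{proof}

No guess is involved in \eqref{eq:V}. Antisymmetry is the obvious way to ensure $V(t,t)=0$, and with $V(t,0)=-y_N(t)$ it fixes $V$ on both axes. The differential equation then fixes all other Taylor coefficients, since it says that the coefficient of $t^is^j/(i!\,j!)$ is multiplied by $-M^2$ when $i$ and $j$ are both raised by one.

\begin{example}
Let $K=M=1$ and $(c,x_0^{2k})=(-1)^{k+1}2k$, with the odd coefficients zero, so that $y_N(t)=t\sin t$. The function $V(t,s)=(s-t)\sin(t+s)$ satisfies \eqref{eq:KG}, with $V(t,0)=-t\sin t$ and $\partial_1V(t,t)=-\sin 2t$. By Lemma~\ref{le:pair}, the input $-\sin 2t$ zeroes the output. \citet[Example~4.1]{Gray-Verriest_25} obtain this input from a tabulated Neumann series.
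\end{example}

\subsection{Comparison with other arguments}
\label{subsec:comparison}

Taking $c_N=x_0^k$ in Theorem~\ref{th:main} and inserting the impulse response \eqref{eq:h} below yields
\begin{equation}\label{eq:integral}
\int_0^t I_0\big(2M\sqrt{(t-\tau)\tau}\big)\,\frac{k}{\tau}J_k(2M\tau)\,d\tau=\frac{(Mt)^k}{k!},\qquad k\geq 1,
\end{equation}
where $I_0$ is the modified Bessel function of order zero. This is Lemma~4.1 of \citet{Gray-Verriest_25}. It carries the whole weight of their proof, whereas here it is a by-product.

Identity \eqref{eq:integral} also follows from two classical Laplace transform formulas \citep{Erdelyi-etal_54}. The integral operator sends a transform $U(p)$ to $p^{-1}U(p-M^2/p)$, and $kJ_k(2Mt)/t$ has transform $\big((\sqrt{p^2+4M^2}-p)/(2M)\big)^k$. The second formula already contains the inversion of $p\mapsto p-M^2/p$, which is the point at issue. A complete proof along these lines must derive the impulse response and both formulas and invoke uniqueness of the transform. It must also justify the sum over $k$ separately, since a globally convergent $y_N$ need not have a Laplace transform. None of these steps occurs in the proof above.

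\section{State space realizations}
\label{sec:realizations}

The results and methods of this section are essentially those of \citet{Gray-Verriest_25}, in condensed form.

\subsection{Hankel rank and Lie rank}

The Hankel mapping of a series $d$ is the linear map on polynomials defined by $(\mathcal H_d(\eta),\xi)=(d,\xi\eta)$ for words $\xi,\eta$. Its rank is the \emph{Hankel rank} of $d$, and the rank of its restriction to the Lie polynomials is the \emph{Lie rank}. A finite dimensional control-affine realization requires finite Lie rank \citep{Fliess_83}. The following statement contains Theorems~4.1, 4.2, 5.1 and~5.2 of \citet{Gray-Verriest_25}, where $\gamma_n=KM^{2n}$ or $\gamma_n=KM^{2n}(2n)!$. It needs only the leading coefficient from their Lie rank calculation.

\begin{theorem}
If infinitely many $\gamma_n$ are nonzero, then $d=\sum_{n\geq 0}\gamma_nx_0^nx_1x_0^n$ has infinite Lie rank and hence infinite Hankel rank.
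\end{theorem}

\begin{proof}
Define Lie polynomials by $p_0=x_1$ and $p_{i+1}=x_0p_i-p_ix_0$. By induction, $p_i$ is a linear combination of the words $x_0^{i-k}x_1x_0^k$, $0\leq k\leq i$, in which $x_1x_0^i$ has coefficient $(-1)^i$. For $j\geq i$, the word $x_0^{j+i-k}x_1x_0^k$ is a palindrome only if $j=i=k$. So $(\mathcal H_d(p_i),x_0^j)$ equals $0$ for $j>i$ and $(-1)^i\gamma_i$ for $j=i$. The series $\mathcal H_d(p_i)$ with $\gamma_i\neq 0$ are therefore linearly independent.
\end{proof}

\subsection{Relative degree and zero dynamics}

Let $c$ be as in \eqref{eq:c} and $T<\rho$. Integrating out the variables belonging to $x_0$ in \eqref{eq:E} gives $F_{c_F}[u](t)=\int_0^th(t,\tau)u(\tau)\,d\tau$, where
\begin{equation}\label{eq:h}
h(t,\tau)=K\sum_{n=0}^\infty M^{2n}\frac{(t-\tau)^n\tau^n}{n!\,n!}
=KI_0\big(2M\sqrt{(t-\tau)\tau}\big).
\end{equation}
Expanding $(t-\tau)^n$ in this absolutely convergent series and collecting powers of $t$ gives $h(t,\tau)=K\sum_{n\geq 0}J_n(2M\tau)(Mt)^n/n!$. Therefore $y=F_c[u]$ has the infinite dimensional realization
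\[
\dot z_n=J_n(2Mt)\,u,\qquad z_n(0)=\frac{(c,x_0^n)}{KM^n},\qquad
y=K\sum_{n=0}^\infty\frac{(Mt)^n}{n!}\,z_n,
\]
where the initial state is scaled to reproduce $y_N$. Since $h(t,t)=K$,
\[
\dot y(t)=\dot y_N(t)+Ku(t)+\int_0^t\partial_1h(t,\tau)u(\tau)\,d\tau.
\]
Thus the relative degree is one. Gronwall's inequality, applied to the difference of two nulling inputs, shows that $u^\ast$ is the only continuous one. By Theorem~\ref{th:main}, the zero dynamics on $[0,T]$ are
\[
\dot z_n^\ast(t)=-J_n(2Mt)\sum_{k=1}^\infty (c,x_0^k)\,\frac{k\,J_k(2Mt)}{KM^k\,t},\qquad n\geq 0.
\]

\section{Conclusions}

A globally maximal palindromic linear system was shown to map the Cauchy data of a Klein--Gordon equation on the diagonal to the values of the solution on a characteristic. Odd reflection inverts this map and gives the nulling input of Gray and Verriest from a single power series. The formula holds for every analytic zero-input response vanishing at $t=0$, up to the radius of convergence of its Taylor series, and so for all time in the globally convergent case.

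\end{document}
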